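# STRONG FEASIBILITY SETS OF STOCHASTIC PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The two-stage linear model of Beale [3] and Dantzig [7] was extended by Walkup and Wets [13] to the program

$$
\begin{gathered}
\inf_{x\ge 0}\; E\,[\,cx+\min_y\, qy\,],\\
Tx+Wy=p,\qquad y\ge 0,
\end{gathered}\tag{1.1}
$$

in which any of the data may be random. They distinguish two sets of decisions $x\in R^n$: the weak feasibility set $K_2$, where the second stage is almost surely solvable, and the strong feasibility set $K_2^s$, where its expected cost is less than $+\infty$. They prove that $K_2$ is closed and convex, that $K_2^s$ is convex, and that the two coincide when $W$ is fixed and the data are square integrable. They also remark that $K_2^s$ may otherwise fail to be closed. A sequel [14] treats the lower semicontinuity of the objective. In this paper we ask how much more can be said, that is, which convex sets occur as $K_2^s$.

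Semicontinuity makes $K_2^s$ an $F_\sigma$, and it is natural to guess that there is no other restriction. In §3 we show that the guess is correct for $n\le2$ and false for $n\ge5$. For $n\ge 5$ there is a bounded set which is the domain of a lower semicontinuous convex function but is not the strong feasibility set of any program (1.1), whatever its size and distribution. It is not even the domain of an expectation of finite convex functions. Thus taking expectations imposes a restriction, beyond convexity and semicontinuity, which can be seen in the domain alone. One consequence is that the class of strong feasibility sets is not closed under projection. The cases $n=3,4$ are left open.

In §4 we turn to programs in which $q$, $p$ and $T$ are fixed and $W$ is an affine function of finitely many independent uniform variables. Here the answer is complete: the strong feasibility sets are exactly the convex semialgebraic sets, with any semialgebraic pattern of missing boundary points that convexity allows. Each can be obtained with $n$ random variables and almost surely complete recourse, and the open ball requires $n$. More precisely, for an open convex semialgebraic set other than $R^n$ which contains the origin, the least number of variables is one more than the dimension of the set of extreme points of its polar.

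To our knowledge, earlier work on $K_2^s$ consists of conditions ensuring $K_2^s=K_2$ and of individual examples in which equality fails [4], [13], [15]. The result nearest in spirit to §4 is due to Alefeld, Kreinovich and Mayer [1], who obtain semialgebraic sets as projections of solution sets of linear systems with dependent interval coefficients. Their systems need to be solvable for only one value of the coefficients, and no integrability question arises. Scheiderer [12] has shown that semidefinite programs do not represent all convex semialgebraic sets, so the programs of §4 produce strictly more sets than semidefinite programs do.

**2. Statement of the problem.** We use the conventions of [13]. Let $\xi=(q,p,T,W)$ be random, where $W$ has $m$ rows, and put

$$
Q(x,\xi)=\min\{qy\mid Wy=p-Tx,\ y\ge0\}.\tag{2.1}
$$

The value is $+\infty$ if the program is infeasible and $-\infty$ if it is unbounded. The expectation $Q(x)=E\{Q(x,\xi)\}$ is formed with the rule $(+\infty)+(-\infty)=+\infty$. Then

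$$
K_2=\{x\mid Q(x,\xi)<+\infty\text{ almost surely}\},\qquad K_2^s=\{x\mid Q(x)<+\infty\}.
$$

The constraint $x\ge0$ is not part of either definition. Writing $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, we have

$$
K_2^s=\{x\mid G(x)<+\infty\},\qquad\text{where}\quad G(x)=E\{Q(x,\xi)^+\}.\tag{2.2}
$$

By [13, Theorem 3.5], $K_2$ is closed and convex, and there is a single event of probability one on which (2.1) is feasible for all $x\in K_2$. By duality, $Q(\cdot,\xi)$ is, on its feasible set, either identically $-\infty$ or a maximum of finitely many affine functions. Hence $Q(\cdot,\xi)^+$ is almost surely finite, convex and continuous on $K_2$. Since $G=+\infty$ off $K_2$, Fatou's lemma gives the following familiar fact (compare [14]).

LEMMA 2.3. *$G$ is convex and lower semicontinuous, and $K_2^s$ is a convex $F_\sigma$.*

For points of $K_2^s$, write $x_i\Rightarrow x$ if $x_i\to x$ and $G(x_i)\to G(x)$. The next lemma, an instance of the generalized dominated convergence theorem, is the source of the additional restriction.

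LEMMA 2.4. *If $x_i\Rightarrow x$, $x'\in K_2^s$ and $0<\lambda<1$, then*

$$
\lambda x'+(1-\lambda)x_i\Rightarrow\lambda x'+(1-\lambda)x .
$$

*Proof.* Denote the two sides by $z_i$ and $z$, and let $g=Q(\cdot,\xi)^+$. The random variables $\lambda g(x')+(1-\lambda)g(x_i)-g(z_i)$ are nonnegative and converge almost surely to $\lambda g(x')+(1-\lambda)g(x)-g(z)$. Fatou's lemma gives $\limsup G(z_i)\le G(z)$. Lemma 2.3 gives $\liminf G(z_i)\ge G(z)$.

Lower semicontinuous convex functions do not have this property in general. For the closure of $\max(s^2/t,w)$, $t>0$, it fails with $x_i=(1/i,1/i^2,2)$, $x'=(0,0,-2)$ and $\lambda=\frac12$. The work in §3 is to find a set on which it fails for *every* lower semicontinuous convex function having that set as its domain.

**3. Arbitrary distributions.** We begin with the positive results. Let $f_1,f_2,\dots$ be affine functions on $R^n$. Take $W=(1,-1)$ and $q=(0,1)$, and let $p-Tx=2^if_i(x)$ with probability $2^{-i}$. This program has $K_2=R^n$ and

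$$
Q(x)=\sum_i f_i(x)^-.\tag{3.1}
$$

THEOREM 3.2. *Let $C\subset R^n$ be a convex $F_\sigma$ with closure $K$. Suppose that $C\cup M$ is a $G_\delta$ for some closed, possibly empty, set $M$ of extreme points of $K$. Then $C$ is the set of convergence of a series (3.1), and hence is a strong feasibility set.*

*Proof.* If $C$ is empty, take all $f_i=-1$. Otherwise write $C$ as an increasing union of nonempty compact convex sets $C_r$, $r=1,2,\dots$, and write the complement of $C\cup M$ as an increasing union of compact sets $D_r$. Fix $r$. By separation and compactness there are finitely many affine functions, nonnegative on $C_r$, whose minimum is less than $-1$ on $D_r$.

Next let $x\in M$ and $\varepsilon>0$. Since $x$ is extreme, it is not in the compact convex hull of $K\cap\{z\mid |z-x|=\varepsilon\}$. Choose an affine $f$ which is nonnegative on this hull and has $f(x)<-1$. By convexity of $K$, $f$ is nonnegative at all points of $K$ at distance at least $\varepsilon$ from $x$.

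For each integer $s$, apply this with $\varepsilon=2^{s-1}$ to the points of the compact set

$$
\{x\in M\mid 2^s\le\operatorname{dist}(x,C_r)\le2^{s+1}\},
$$

and retain finitely many functions whose minimum is less than $-1$ on that set. Within $K$ they are negative only where $2^{s-1}<\operatorname{dist}(\cdot,C_r)<2^{s+2}$. Thus at any point of $K$ only finitely many of the retained functions, over all $s$, are negative.

Let $g_r$ be the sum of the negative parts of all the functions chosen for this $r$. It vanishes on $C_r$, is finite on $K$, and is at least $1$ on $D_r\cup(M\setminus C_r)$. Therefore $\sum_rg_r$ is finite on $C$ and infinite elsewhere.

COROLLARY 3.3. *A convex $F_\sigma$ set $C\subset R^n$ is a strong feasibility set in each of the following cases:*

(i) *$C$ is also a $G_\delta$;*

(ii) *every boundary point of its closure is extreme;*

(iii) *$n\le2$.*

*Proof.* In (i) take $M$ empty. In (ii) take $M=\partial K$, so that $C\cup M=K$. In (iii) we may assume that $C$ has dimension two, since intervals fall under (i). The nonextreme points of $\partial K$ then form countably many intervals, each relatively open in $\partial K$. Hence the set $M$ of all extreme points is closed. The set $K\setminus(C\cup M)$ consists of at most two subintervals of each of these intervals, so it is an $F_\sigma$.

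We now construct the counterexample. Fix an uncountable compact set $P\subset R$ which is algebraically independent over the rationals; such sets exist [10], [11]. Let $F$ be the field generated by $P$. It is a countable union of continuous images of compact subsets of powers of $P$, and so is $\sigma$-compact. Identify $R^5$ with the symmetric $3\times3$ matrices of trace one. For a nonzero $v\in R^3$ write $[v]=vv^T/|v|^2$, and define

$$
C_F=\operatorname{conv}\{[v]\mid v\in F^3,\ v\ne0\}.\tag{3.4}
$$

This is a bounded convex $F_\sigma$. It is dense in the positive semidefinite matrices of trace one, so it contains all the positive definite ones. With the rationals in place of $F$, it would be a section of the rational closure of the positive definite cone, familiar from reduction theory [2].

THEOREM 3.5. *$C_F$ is not the strong feasibility set of any stochastic program with recourse. Nor is it of the form $\{x\mid E\{g(x,\xi)^+\}<+\infty\}$ with $g$ measurable in $\xi$ and finite and convex in $x\in R^5$.*

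*Proof.* The proofs of Lemmas 2.3 and 2.4 apply to both kinds of integrand. We may therefore suppose that $C_F$ is the domain of a function $G$ satisfying the conclusions of these lemmas, and seek a contradiction. We use a category argument of the kind used to show that a group admits no finer Polish group topology; see [9].

*Kernels and their supports.* Call a line through the origin of $R^3$ an *$F$-line* if it is spanned by a vector in $F^3$. There are uncountably many. If $X\in C_F$ has rank two, its range is spanned by vectors in $F^3$, so its kernel is an $F$-line.

Conversely, let $\ell$ be an $F$-line. The positive semidefinite matrices of trace one with kernel $\ell$ form an open two-dimensional disk $\Delta(\ell)$, bounded by the circle $\{[v]\mid v\perp\ell\}$. Since $F^3\cap\ell^\perp$ is dense in $\ell^\perp$, this disk lies in $C_F$, and the matrices with entries in $F$ are dense in it. The restriction of $G$ to $\Delta(\ell)$ is finite and convex, hence continuous.

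Each element of $F$ is, in a unique way, a rational function of members of $P$. Call the finite set of members on which it depends its *support*. The support of an $F$-line is the union of the supports of the ratios of its coordinates. For a triple $\pi$ of integer polynomials in $l$ variables and a positive integer $j$, let

$$
L(\pi,j)=\{R\,\pi(\gamma)\mid\gamma\in P^l,\ |\pi(\gamma)|\ge1/j\}.
$$

These countably many compact sets of lines cover the $F$-lines, and the support of each line in $L(\pi,j)$ has at most $l$ members.

*An open set on which supports are restricted.* Let $Z$ be the set of matrices of rank two in $C_F$, with the topology of $\Rightarrow$. It is homeomorphic to

$$
\{(X,\tau)\in R^5\times R\mid \operatorname{rank}X=2,\ G(X)\le\tau,\ G(X)>\tau-1/i\text{ for all }i\ge1\},
$$

which is a $G_\delta$ because $G$ is lower semicontinuous. Thus $Z$ is separable and completely metrizable.

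Let $Z_0$ be the union of the open subsets of $Z$ on which only countably many kernels occur. By the Lindelöf property, only countably many kernels occur on $Z_0$. Let $P_0$ be the countable union of their supports. The set $Z\setminus Z_0$ is closed and nonempty, and $\ker X$ is continuous on $Z$. By Baire's theorem there is an open set $U\subset Z$, meeting $Z\setminus Z_0$, such that all kernels on $U\setminus Z_0$ lie in a single $L(\pi,j)$. Consequently uncountably many kernels occur on $U$, and for some $l$,

$$
\text{each kernel on }U\text{ has support of size at most }l\text{ or support contained in }P_0.\tag{3.6}
$$

*A family of chords.* Choose uncountably many $X_a\in U$ with distinct kernels. By the continuity of $G$ on the disks $\Delta(\ell)$, we may take their entries in $F$. Completing squares over $F$ gives

$$
X_a=\alpha_av_av_a^T+\beta_aw_aw_a^T,
$$

with positive $\alpha_a,\beta_a\in F$ and independent $v_a,w_a\in F^3$. Let $S_a\subset P$ be a finite set containing the supports of all these numbers. Put

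$$
y_a(s)=v_a+sw_a,\qquad z_a(s)=\alpha_asv_a-\beta_aw_a .
$$

Expansion shows that, for every real $s$,

$$
(\beta_a+\alpha_as^2)X_a=\alpha_a\beta_a\,y_a(s)y_a(s)^T+z_a(s)z_a(s)^T .
$$

Thus $X_a$ lies strictly between $[y_a(s)]$ and $[z_a(s)]$.

Take a sequence of disjoint subsets of $P\setminus P_0$, each with $l+1$ members. Every $S_a$ misses one of them. Hence one of them, say $\Pi$, is disjoint from uncountably many $S_a$, and we discard the other indices $a$. Let $t$ be the sum of the members of $\Pi$. Then $[y_a(t)]$ and $[z_a(t)]$ belong to $C_F$.

*Exchanging endpoints.* The pairs $([z_a(t)],G([z_a(t)]))$ form an uncountably indexed family in $R^6$. There are therefore an index $a$ and indices $b_i\ne a$ with $[z_{b_i}(t)]\Rightarrow[z_a(t)]$. Write $X_a=\lambda[y_a(t)]+(1-\lambda)[z_a(t)]$. By Lemma 2.4,

$$
\lambda[y_a(t)]+(1-\lambda)[z_{b_i}(t)]\Rightarrow X_a .
$$

For large $i$ the left side has rank two and belongs to $U$. Fix such an $i$ and put $b=b_i$. The kernel of this matrix is spanned by $\omega(t)$, where

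$$
\omega(s)=y_a(s)\times z_b(s)
$$

is a nonzero polynomial vector with coefficients in the field $F_0$ generated by $S_a\cup S_b$.

The direction of $\omega(s)$ is not constant. Otherwise a fixed nonzero vector would be orthogonal to $y_a(s)$ and $z_b(s)$ for infinitely many $s$, hence to $v_a,w_a,v_b,w_b$, and $X_a$ and $X_b$ would have the same kernel. So some ratio of coordinates of $\omega(s)$ is a nonconstant rational function $\varphi\in F_0(s)$.

Since $t$ is transcendental over $F_0$, the number $\varphi(t)$ is defined and $\varphi'(t)\ne0$. But $\varphi'(t)$ is the formal partial derivative of $\varphi(t)$ with respect to each member of $\Pi$. The support of the kernel therefore contains $\Pi$. This contradicts (3.6) and completes the proof.

COROLLARY 3.7. *For every $n\ge5$ there is a bounded convex set $C\subset R^n$ with nonempty interior which is the domain of a lower semicontinuous convex function but is not a strong feasibility set. It is the projection of a closed strong feasibility set in $R^{n+1}$.*

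*Proof.* Let $C=C_F\times[0,1]^{n-5}$. A program for $C$ would give one for $C_F$ on setting the last $n-5$ variables equal to zero.

Write $C$ as an increasing union of compact sets $C_r$, $r=1,2,\dots$, and let $h(x)=\min\{r\mid x\in C_r\}$. Define

$$
\phi(x)=\inf\Big\{\sum_{j=0}^{n+1}\lambda_jh(x_j)\ \Big|\ x=\sum\lambda_jx_j,\ x_j\in C,\ \lambda_j\ge0,\ \sum\lambda_j=1\Big\}.
$$

By Carathéodory's theorem $\phi$ is convex, and its domain is $C$. Along a convergent sequence on which $\phi$ is bounded, take nearly optimal representations and pass to a subsequence on which all weights and points converge. Terms whose weights tend to zero may be dropped, since $C$ is bounded and $h\ge0$. In each remaining term $h$ is bounded, so the limit point lies in $C$ and the value of $h$ there is at most the lower limit of its values. Hence $\phi$ is lower semicontinuous. Its epigraph is closed and convex, projects onto $C$, and is a strong feasibility set by Corollary 3.3(i).

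In particular, minimizing over a single first-stage variable can lead to a convex program which is not the deterministic equivalent of any stochastic program with recourse. We do not know whether Corollary 3.7 holds for $n=3$ or $n=4$, and we have no intrinsic description of all strong feasibility sets when $n\ge3$.

**4. Uniform distributions.** When $W$ is fixed and the data are bounded, $K_2^s=K_2$ [13, Corollary 4.7]. We now determine what remains of this conclusion when $W$ has a particularly simple bounded distribution. Let $I^k=[0,1]^k$.

DEFINITION 4.1. A program is *cubical in $k$ variables* if $q,p,T$ are fixed and $W=W_0+\theta_1W_1+\dots+\theta_kW_k$, where $\theta$ is uniformly distributed on $I^k$.

A set is *semialgebraic* if it is a finite union of sets defined by polynomial equations and strict inequalities, and a function is semialgebraic if its graph is. We use the following standard facts [5].

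* Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
* A semialgebraic set without interior lies in the zero set of a nonzero polynomial.
* Semialgebraic maps do not raise dimension, and Zariski closure preserves it.
* For a nonempty semialgebraic set $Y$, $\dim(\overline Y\setminus Y)<\dim Y$.

Let $C$ be convex and semialgebraic, and write it as a finite union of sets $\{P_0=0,\ P_1>0,\dots,P_l>0\}$, where the $P_i$ now denote polynomials. For real $r\ge1$ let $C_r$ be the convex hull of the union of the corresponding sets

$$
\{|x|\le r,\ P_0=0,\ P_1\ge1/r,\dots,P_l\ge1/r\}.
$$

The $C_r$ are compact and convex, they increase to $C$, and $\{(x,r)\mid x\in C_r\}$ is semialgebraic. Let $\mathcal A$ be the space of affine functions on $R^n$, identified with $R^{n+1}$. The next lemma, proved in Appendix A, converts a supply of separating hyperplanes into a program.

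LEMMA 4.2. *Let finitely many polynomial maps $\theta\mapsto f^j_\theta$ from $R^k$ into $\mathcal A$ be given, together with nonzero polynomials $g_j$ on $R^k$, where $k\ge1$. Suppose that for every $x\notin C$ and $r\ge1$ there are $j$ and $\theta\in I^k$ such that*

$$
f^j_\theta(x)<0,\qquad f^j_\theta>0\ \text{on }C_r,\qquad |g_j(\theta)|<1/r.\tag{4.3}
$$

*Then $C=K_2^s$ for a cubical program in $k$ variables in which $q\ge0$ and, almost surely, $\operatorname{pos}W=\{Wy\mid y\ge0\}=R^m$.*

THEOREM 4.4. *A subset of $R^n$ is the strong feasibility set of a cubical program if and only if it is convex and semialgebraic. The program may be taken in $n$ variables, with $q\ge0$ and $\operatorname{pos}W=R^m$ almost surely, so that $K_2=R^n$.*

*Proof.* For a cubical program, $G(x)$ is the Lebesgue measure of

$$
\{(\theta,\tau)\in I^k\times R\mid0\le\tau<Q(x,\theta)\}.
$$

In any semialgebraic family of sets, the parameters for which the measure is finite form a semialgebraic set. This is a theorem of Comte, Lion and Rolin [6]; see also Kaiser [8]. Together with Lemma 2.3 it proves necessity.

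For sufficiency we verify (4.3) with $k=n$. If $C$ is empty, take $f_\theta=-1$ and $g=\theta_1$. Otherwise let $\Sigma$ be the boundary of the cube $[-1,1]^{n+1}\subset\mathcal A$, and let the $f^j$ be affine parametrizations of its facets by $I^n$. Let $\Gamma$ be the closed convex cone of affine functions nonnegative on $C$. Its boundary $\partial\Gamma$ is a semialgebraic cone without interior, so it meets each facet in a set without relative interior. Choose a nonzero polynomial $g_j$ which vanishes at every $\theta\in I^n$ with $f^j_\theta\in\partial\Gamma$.

Let $x\notin C$. For each large integer $i$, strictly separate $x$ from $C_i$ and move the separating hyperplane close to $C_i$. This gives $f_i\in\Sigma$ with

$$
f_i(x)<0<\min_{C_i}f_i<1/i .
$$

A subsequence lies in one facet, say the $j$th, and converges to some $f$. We have $f\in\Gamma$, while $f_i-1/i\notin\Gamma$. Thus $f\in\partial\Gamma$, and $g_j$ tends to zero along the subsequence. For any $r$, its sufficiently late terms satisfy (4.3).

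So even with bounded data, and with recourse that is complete outside a null set, $K_2^s$ can be any convex semialgebraic set.

It remains to count the random variables. Suppose that $C\ne R^n$ is convex and semialgebraic and has the origin as an interior point. Its polar $C^\circ=\{u\mid ux\le1\text{ for all }x\in C\}$ is compact. Let $d(C)$ be the dimension of the semialgebraic set of extreme points of $C^\circ$. The following bound is proved in Appendix B. It allows all the data to be random and does not require a uniform distribution.

PROPOSITION 4.5. *Let $C$ be as just described. Suppose $C=K_2^s$ for a program in which $\xi$ lies almost surely in a semialgebraic set of dimension $k$. If $C$ is open, or if $K_2=R^n$, then $k\ge d(C)+1$.*

THEOREM 4.6. *Let $C\ne R^n$ be a convex semialgebraic set, either open or closed, with the origin in its interior. Among cubical programs with $K_2^s=C$ and $K_2=R^n$, the least number of variables is $d(C)+1$. If $C$ is open, the same is true without the requirement $K_2=R^n$.*

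*Proof.* By Proposition 4.5 it suffices to verify (4.3) with $k=d(C)+1$.

Let $V\subset R^n$ be an irreducible real algebraic set of dimension $d<k$. By the primitive element theorem its function field is generated by linear forms $\theta_1(u),\dots,\theta_{d+1}(u)$, of which the last $d$ are algebraically independent. Let $g=0$ be the irreducible relation among them. There is a rational map $\psi$ such that, for $u$ outside a proper algebraic subset of $V$, the denominators of $\psi$ do not vanish at $\theta(u)$ and

$$
\psi(\theta(u))=u,\qquad g(\theta(u))=0,\qquad\partial_1g(\theta(u))\ne0.\tag{4.7}
$$

Apply this to the components of the Zariski closure of the extreme points of $C^\circ$, and then by induction on dimension to the exceptional subsets. We obtain finitely many pairs $(\psi,g)$ such that each extreme point satisfies (4.7) for one of them. After rescaling the parameters affinely and adding unused ones, we may assume that $\theta(u)$ is interior to $I^k$ for all $u\in C^\circ$.

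For each pair put

$$
\tilde\psi=\psi-g\,\frac{\partial_1\psi}{\partial_1g},\qquad f_\theta(x)=H(\theta)^2\big(1+g(\theta)-\tilde\psi(\theta)x\big),
$$

where $H$ is a power of the product of $\partial_1g$ and the denominators of $\psi$, high enough to make $f_\theta$ polynomial. By (4.7), $\partial_1\tilde\psi=0$ at $\theta(u)$. If the first coordinate of $\theta(u)$ is changed by a small amount $s$, then $g=O(s)$, and $f_\theta(x)$ has the sign of

$$
1-ux+cs+O(s^2).
$$

Here $c\ne0$, and the error term is uniform for bounded $x$.

Let $x\notin C$. If $C$ is open, some extreme point $u$ has $ux\ge1$, while $uz<1$ for $z\in C$. Then (4.3) holds for small $s$ with $cs<0$. If $C$ is closed, some extreme point has $ux>1$, and (4.3) holds for small $s$ with $cs>0$.

For example, the interior of a full-dimensional polytope requires one random variable, and the open ball in $R^n$ requires $n$. The number $n$ in Theorem 4.4 is therefore the best possible.

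**Appendix A. Proof of Lemma 4.2.** We first find piecewise rational weights which make the integrated violation of the $f^j_\theta$ finite exactly on $C$. We then express that integral as an expected recourse cost.

For $\theta\in I^k$ define

$$
\rho_j(\theta)=\sup\big(\{1\}\cup\{r\ge1\mid f^j_\theta>0\text{ on }C_r,\ |g_j(\theta)|<1/r\}\big).
$$

This function is semialgebraic and is finite wherever $g_j\ne0$. Moreover,

$$
x\in C_r\ \text{ and }\ f^j_\theta(x)<0\quad\text{imply}\quad\rho_j(\theta)\le r.\tag{A1}
$$

For $x\notin C$ and $r\ge1$, let $\varepsilon(x,r)$ be the supremum of those $\varepsilon\in(0,1]$ for which there are an index $j$ and a cube of side $\varepsilon$ in $I^k$ on which $f^j_\theta(x)\le-\varepsilon$ and $\rho_j\ge r$. This function is semialgebraic. It is positive because the conditions (4.3) are open in $\theta$.

LEMMA A2. *There is an integer $a$, independent of $x$, such that for each $x\notin C$ we have $\varepsilon(x,r)\ge r^{-a}$ for all sufficiently large $r$.*

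*Proof.* Describe the graph of $\varepsilon$ by sign conditions on finitely many polynomials. Fix $x$, and multiply those which do not then vanish identically in $(r,\varepsilon)$. The product vanishes on the graph of $\varepsilon(x,\cdot)$, since that graph has no interior in the plane. Its degree is bounded by a number $D$ independent of $x$.

After division by a power of $\varepsilon$ we obtain a relation $\sum_ib_i(r)\varepsilon^i=0$ in which the polynomial $b_0$ is nonzero. Since $\varepsilon\le1$, we have $|b_0(r)|\le\varepsilon\sum_{i\ge1}|b_i(r)|$. For large $r$ the left side is bounded away from zero and the sum is $O(r^D)$. Take $a=D+1$.

LEMMA A3. *There are an integer $D\ge1$ and functions $w_j$ such that $\rho_j\le w_j\le D^2\rho_j^D$ almost everywhere. Each $w_j$ is the absolute value of a nonzero rational function on each of finitely many disjoint sets $\{\theta\in I^k\mid h_1>0,\dots,h_l>0\}$, which are defined by nonzero polynomials and cover $I^k$ up to a null set.*

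*Proof.* The graph of the finite part of $\rho=\rho_j$ has no interior, so it satisfies a nontrivial polynomial relation $\sum_{i=0}^Dc_i(\theta)\rho^i=0$. We may use the same $D$ for all $j$. For almost every $\theta$ the terms of this sum are not all zero. The largest in absolute value is then at most $D$ times the second largest. Hence there are $i<i'$ with

$$
D^{-1}\rho^{\,i'-i}\le|c_i/c_{i'}|\le D\rho^{\,i'-i}.
$$

Take the first such pair and put $w_j=D|c_i/c_{i'}|$. The bounds follow from $\rho\ge1$. The choice of pair is semialgebraic in $\theta$. Subdividing according to the signs of the nonzero polynomials that describe this choice gives the required sets.

Choose an even integer $N>a(k+1)$ and let

$$
J(x)=\sum_j\int_{I^k}w_j(\theta)^Nf^j_\theta(x)^-\,d\theta .
$$

If $x\in C$, the integrands are essentially bounded, by (A1) and Lemma A3. If $x\notin C$, then $J(x)\ge r^N(\varepsilon(x,r)/2)^{k+1}$ for every $r$, and $J(x)=+\infty$ by Lemma A2. Thus $J$ is finite exactly on $C$.

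Consider one index $j$ and one of the sets in Lemma A3. On this set $w_j^N=A/B$, where the polynomials $A$ and $B$ are even powers and so are positive almost everywhere in $I^k$. Form the program

$$
\begin{gathered}
\text{minimize } t,\\
B(\theta)t-\sum_{i=1}^lh_i(\theta)y_i-y_0+A(\theta)f^j_\theta(x)=0,\qquad t\ge0,\quad y\ge0.
\end{gathered}\tag{A4}
$$

Outside a null set of $\theta$, its value is $(A/B)f^j_\theta(x)^-$ if all the $h_i(\theta)$ are positive, and is zero otherwise, since some $h_i(\theta)$ is then negative. Combine these programs, with separate recourse variables and the sum of their objectives. The expected value of the combined program is $J(x)$.

It remains to make the coefficients affine in $\theta$, and $p$ and $T$ constant. We use the usual device of auxiliary variables for products (compare [1]). Write the equation in (A4) as $\sum_{|\alpha|\le D'}\theta^\alpha L_\alpha=0$, where each $L_\alpha$ is affine in $(x,t,y)$ with constant coefficients. For each multi-index $\beta\ne0$ with $|\beta|\le D'$, choose $i(\beta)$ with $\beta_{i(\beta)}>0$. Call $\beta$ a child of the multi-index obtained by lowering that component by one. Put $v_0=0$, introduce free variables $v_\beta$ for $\beta\ne0$, and replace the equation by

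$$
v_\alpha=L_\alpha+\sum_{\beta\text{ a child of }\alpha}\theta_{i(\beta)}v_\beta,\qquad|\alpha|\le D'.\tag{A5}
$$

The equations with $\alpha\ne0$ determine the $v_\alpha$ in order of decreasing degree. The equation with $\alpha=0$ then becomes the original one. Writing each free variable as a difference of nonnegative variables gives a cubical program with $q\ge0$ and $Q=J$.

Finally, adding arbitrary constants to the equations (A5) only adds a constant to the equation in (A4). The latter remains solvable when $B(\theta)>0$, because $t$ and $y_0$ have coefficients of opposite sign. Hence $\operatorname{pos}W=R^m$ almost surely.

**Appendix B. Proof of Proposition 4.5.** We first list the affine pieces of the second-stage cost.

LEMMA B1. *There are finitely many semialgebraic maps $\xi\mapsto F^i_\xi\in\mathcal A$ such that $Q(x,\xi)^+=\max_iF^i_\xi(x)^-$ whenever (2.1) is feasible.*

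*Proof.* Put

$$
V=\begin{pmatrix}q&1\\W&0\end{pmatrix}.
$$

For real $\tau$, we have $Q(x,\xi)\le\tau$ if and only if $(\tau,p-Tx)\in\operatorname{pos}V$. By Farkas' lemma this means that $\pi_0\tau+\pi(p-Tx)\ge0$ for all row vectors with $(\pi_0,\pi)V\ge0$. These vectors form a cone, on which $\pi_0\ge0$.

The intersection of this cone with any orthant is generated by its extreme rays. Each ray is determined by $m$ independent equations, which express the vanishing of a coordinate or orthogonality to a column of $V$. By Cramer's rule, there is therefore a finite list of polynomial vectors $(\pi^i_0(\xi),\pi^i(\xi))$ such that, for every $\xi$, those lying in the cone generate it.

Let $F^i_\xi(x)=\pi^i(p-Tx)/\pi^i_0$ if the $i$th vector lies in the cone and $\pi_0^i>0$, and let $F^i_\xi=0$ otherwise. When (2.1) is feasible, the inequalities with $\pi^i_0=0$ hold automatically. The least $\tau\ge0$ satisfying the others is $\max_iF^i_\xi(x)^-$.

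Let $\nu$ be the sum of the distributions of the $F^i_\xi$. It is a finite measure concentrated on a semialgebraic set $Y\subset\mathcal A$ of dimension at most $k$. Define a possibly infinite measure on the unit sphere of $\mathcal A$ by

$$
\hat\nu(S)=\int_{\{f\ne0,\ f/\|f\|\in S\}}\|f\|\,d\nu .
$$

By (2.2) and Lemma B1,

$$
C=\Big\{x\in K_2\ \Big|\ \int f(x)^-\,d\hat\nu(f)<+\infty\Big\}.\tag{B2}
$$

Let $\Omega$ be the compact set of points of the sphere all of whose neighborhoods have infinite $\hat\nu$-measure. Since $\nu$ is finite, $\Omega$ lies in the set $Y_\infty$ of limits of $f/\|f\|$ with $f\in Y$ and $\|f\|\to\infty$. If $Y'$ is the image of $Y$ under $f\mapsto f/(1+\|f\|)$, then $Y_\infty\subset\overline{Y'}\setminus Y'$. Thus $Y_\infty$ is semialgebraic of dimension at most $k-1$.

If $f\in\Omega$ and $f(x)<0$, the integral in (B2) diverges. So every $f\in\Omega$ is nonnegative on $C$. Since $f\ne0$ and the origin is interior to $C$, we have $f(0)>0$, and we may write $f(x)=f(0)(1-u_fx)$. The set $U=\{u_f\mid f\in\Omega\}$ is a compact subset of $C^\circ$. Put

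$$
O=\{x\mid ux<1\text{ for all }u\in U\}.
$$

This is an open convex set containing the interior of $C$.

For $x\in O$, the compact subset $\{f\mid f(x)\le0\}$ of the sphere misses $\Omega$, and so has finite $\hat\nu$-measure. By (B2), $O\cap K_2\subset C$. If $K_2=R^n$, it follows that $O$ is the interior of $C$. If $C$ is open, then $O$ contains no boundary point of $C$, because $K_2\supset\overline C$. Since $O$ is connected, $O=C$.

In either case $C^\circ=O^\circ=\operatorname{conv}(U\cup\{0\})$, so every nonzero extreme point of $C^\circ$ belongs to $U$. Such points exist because $C\ne R^n$. They lie in the image of $Y_\infty\cap\{f\mid f(0)>0\}$ under the semialgebraic map $f\mapsto u_f$. Hence $d(C)\le k-1$, which proves Proposition 4.5.

## REFERENCES

[1] G. ALEFELD, V. KREINOVICH AND G. MAYER, *The shape of the solution set for systems of interval linear equations with dependent coefficients*, Math. Nachr., 192 (1998), pp. 23–36.

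[2] A. ASH, D. MUMFORD, M. RAPOPORT AND Y. TAI, *Smooth Compactification of Locally Symmetric Varieties*, Math. Sci. Press, Brookline, Massachusetts, 1975.

[3] E. M. L. BEALE, *On minimizing a convex function subject to linear inequalities*, J. Roy. Statist. Soc. Ser. B, 17 (1955), pp. 173–184.

[4] J. R. BIRGE AND F. LOUVEAUX, *Introduction to Stochastic Programming*, 2nd ed., Springer, New York, 2011.

[5] J. BOCHNAK, M. COSTE AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] G. COMTE, J.-M. LION AND J.-P. ROLIN, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

[7] G. B. DANTZIG, *Linear programming under uncertainty*, Management Sci., 1 (1955), pp. 197–206.

[8] T. KAISER, *On convergence of integrals in o-minimal structures on archimedean real closed fields*, Ann. Polon. Math., 87 (2005), pp. 175–192.

[9] A. S. KECHRIS, *Classical Descriptive Set Theory*, Springer, New York, 1995.

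[10] J. MYCIELSKI, *Independent sets in topological algebras*, Fund. Math., 55 (1964), pp. 139–147.

[11] J. VON NEUMANN, *Ein System algebraisch unabhängiger Zahlen*, Math. Ann., 99 (1928), pp. 134–141.

[12] C. SCHEIDERER, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[13] D. W. WALKUP AND R. J.-B. WETS, *Stochastic programs with recourse*, SIAM J. Appl. Math., 15 (1967), pp. 1299–1314.

[14] ———, *Stochastic programs with recourse II: On the continuity of the objective*, SIAM J. Appl. Math., 17 (1969), pp. 98–103.

[15] R. J.-B. WETS, *Stochastic programs with fixed recourse: The equivalent deterministic program*, SIAM Rev., 16 (1974), pp. 309–339.
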